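# Exact Counting in Small Transformers: Sharp Thresholds for Embedding Size and Feed-Forward Width

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a transformer block be to count tokens without error? Behrens, Biggio and Zdeborová gave sufficient embedding sizes $d$ and hidden widths $p$ for six one-layer architectures on an alphabet of $T$ tokens. We give smaller constructions and prove lower bounds for arbitrary real weights. For sizes that work at every sequence length, the results are as follows. For dot-product mixing without softmax, we determine the least $d$ for every $p$ up to an additive $2$; it falls from about $T$ to about $\sqrt{2T}$ as $p$ grows. Softmax attention without a beginning-of-sequence token needs exactly $\lceil\log_2(T+1)\rceil$ hidden neurons, where $T$ were thought necessary. Its least embedding size lies between $(\log T)^{2-o(1)}$ and $e^{O(\sqrt{\log T})}$, which corrects an earlier claim of logarithmic size. Linear mixing succeeds if and only if $d\ge T-1$ and $p\ge T$. We also give unconditional bounds for sequences of a fixed length.

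## 1 Introduction

A transformer block can spend its capacity on the embeddings that attention mixes or on the feed-forward layer that reads the mixture. The histogram task (Weiss et al., 2021) is a simple test of how these resources substitute for each other. In this task, each position must report how often its own token occurs in the input.

Behrens et al. (2025), henceforth BBZ, found two ways to solve it. *Relation-based counting* compares tokens in the attention layer and uses one hidden neuron. *Inventory-based counting* uses one hidden neuron per token of the alphabet. Their basic constructions have $d\ge T$. Their Proposition 4.4 lowers $d$ when the Welch bound is attained, but this gain disappears as the length $L$ grows. Their Proposition 4.5 states logarithmic embedding sizes for softmax attention. All of these are sufficient conditions, and they cover only the widths $p=1$ and $p\ge T$.

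We study the same architectures and ask which pairs $(d,p)$ are possible. Our contributions are:

- **A sharp trade-off for dot-product mixing.** Splitting the comparison between the two layers gives exact counting with $d=\lceil T/p+(p+1)/2\rceil$, down to $d\approx p\approx\sqrt{2T}$. For long sequences, no weights can save more than two dimensions.
- **The exact width of softmax attention.** Without an extra token, the least width is $\lceil\log_2(T+1)\rceil$ for every $L\ge2$. Both $d$ and $p$ can be $T^{o(1)}$ at once, but $d=O(\log T)$ is impossible for long sequences at any width.
- **The exact region for linear mixing.** A full inventory is necessary for long sequences. For short ones, $O(L^2\log T)$ neurons suffice.

## 2 Background and Notation

**Architecture.** We use the model of BBZ. Write $[n]=\{1,\dots,n\}$ and let $T,L\ge2$. An input is $\mathbf x\in[T]^L$, and token $t$ has an embedding $e_t\in\mathbb R^d$. The mixed token at position $\ell$ is

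$$x'_\ell=e_{x_\ell}+\sum_j a_{\ell j}\,e_{x_j}.$$

Arithmetic is exact, and there are no positional embeddings.

**Token Mixing.** In `lin`, the matrix $(a_{\ell j})$ is arbitrary but independent of the input. In `lin+sftm` it is the row-wise softmax of such a matrix. The other models use scores $\Phi(t,s)=e_t^\top Be_s$, where $B=W_QW_K^\top/\sqrt d$ can be any $d\times d$ matrix. In `dot`, $a_{\ell j}=\Phi(x_\ell,x_j)$. In `dot+sftm`,

$$a_{\ell j}=\frac{K(x_\ell,x_j)}{Z},\qquad K(t,s)=e^{\Phi(t,s)},\qquad Z=\sum_jK(x_\ell,x_j).$$

The models `bos` and `bos+sftm` are `dot` and `dot+sftm` with an additional beginning-of-sequence (BOS) token, whose own output is ignored.

**Feature Transformation.** There are $p$ hidden neurons with pre-activations $z_i(x')=(x'W_1+b_1)_i$. Neuron $i$ is *active* if $z_i>0$. The logits are $f(x')=\mathrm{ReLU}(z(x'))W_2+b_2\in\mathbb R^L$. We write $w_i(s)=(e_sW_1)_i$ for the value that neuron $i$ reads from token $s$.

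## 3 Problem Setup

**Task.** Weights *solve* the task if, for every input and position $\ell$, the unique largest logit has index $|\{j:x_j=x_\ell\}|$. Breaking ties in a fixed order would change nothing, since a small perturbation of $b_2$ removes them. We call $t=x_\ell$ the *query* and denote its count by $k$.

**Feasible Sizes.** For a given architecture and $T$, the pair $(d,p)$ is *feasible* if for every $L\ge2$ some weights of that size solve the task. The weights may depend on $L$. Propositions 4.1–4.3 and 4.5 of BBZ also give sizes that are independent of $L$. Padding with zeros shows that increasing $d$ or $p$ preserves feasibility.

## 4 Feasibility Regimes in Counting

The table summarizes the results on feasible sizes. Section 4.4 treats a fixed length.

| Architecture | Sufficient sizes stated by BBZ | This paper |
|---|---|---|
| `dot`, `bos` | $d=T,\ p=1$ | least $d$ within $2$ for every $p$; about $\sqrt{2T}$ at best |
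| `dot+sftm`, width | $p=T$ | least $p$ is exactly $\lceil\log_2(T+1)\rceil$ |
| `dot+sftm`, embedding | $d=T$; also $d=\lceil\log_2(T+1)\rceil+2$, which we disprove | least $d$ is between $(\log T)^{2-o(1)}$ and $e^{O(\sqrt{\log T})}$ |
| `lin`, `lin+sftm` | $d=p=T$ | feasible iff $d\ge T-1$ and $p\ge T$ |
| `bos+sftm` | $d=4,\ p=1$ | $d=3,\ p=1$ suffices (a small adjustment, App. A.5) |

### 4.1 Dot-product mixing: Sharing the comparison between the layers

Define

$$N(d,p)=\bigl|\{(i,j):1\le i<j\le d,\ i\le p\}\bigr|,\qquad d^*(T,p)=\min\{d:N(d,p)\ge T\}.$$

If $p(p+1)/2\le T$, then $d^*=\lceil T/p+(p+1)/2\rceil$. For larger $p$, $d^*$ is the least $d$ with $\binom d2\ge T$.

**Proposition 4.1 (Embedding–width trade-off).** *For `dot` and `bos`, and all $T\ge2$ and $p\ge1$:*

1. *The pair $(d^*(T,p),p)$ is feasible.*
2. *Every solution at a length $L>(p^2+1)T$ has $d\ge d^*(T,p)-2$.*

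The proof is in App. A.2 and B.3. We name each token by a pair of coordinates. Attention gives score zero to tokens that share exactly one coordinate with the query. A neuron that reads one of the query's coordinates ignores tokens that share none. Only copies of the query pass both tests.

For the converse, we fill most positions so that no neuron can switch when the remaining positions change. The network is then affine in those positions. To count correctly, it must produce a nonsingular $T\times T$ matrix from a constant and at most $N(d+1,p)$ quadratic functions of the embeddings.

For $T=32$ we obtain $(d,p)=(9,6)$ at every length, whereas BBZ realize $(12,32)$ for $L=10$. More generally, the Welch bound can be attained in $\mathbb R^d$, $d\ge2$, only if $T\le\binom{d+1}2$ (Gerzon's bound; Lemmens and Seidel, 1973). So whenever the hypothesis of their Proposition 4.4 holds in dimension $d$, the pair $(d+1,d)$ already works for all lengths.

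### 4.2 Softmax attention: Counting without an inventory

BBZ argue from symmetry and experiments that `dot+sftm` needs $p\ge T$. The true threshold is exponentially smaller.

**Proposition 4.2 (Exact width).** *For all $T,L\ge2$, the least width at which `dot+sftm` solves the task, over all $d$, is $\lceil\log_2(T+1)\rceil$. It is attained with $d=T$. The lower bound also holds for `lin+sftm`.*

We prove this in App. A.3 and B.5. Each token needs its own activation pattern, and $p$ neurons offer $2^p-1$ usable patterns. Given these patterns, the scores can be chosen so that every token different from the query contributes equally to the readout.

The embedding can be made small as well.

**Proposition 4.3 (Subpolynomial size).** *For `dot+sftm` there is a feasible pair with $d,p\le e^{O(\sqrt{\log T})}$.*

The construction in App. A.4 recovers the softmax normalizer from the identity $\sum_ja_{\ell j}/K(t,x_j)=L/Z$. It uses a kernel for which both $\log K$ and $1/K$ have low rank. Every solution for long sequences must approximately have this structure, which leads to a lower bound.

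**Proposition 4.4 (Logarithmic embeddings do not suffice).** *There is an absolute constant $C$ such that every feasible pair for `dot+sftm` satisfies*

$$\log T\le C\sqrt{\min(d,p)}\,\log^2(2d).$$

*In particular, $d=\Omega\bigl(\log^2T/(\log\log T)^4\bigr)$ at any width, and $d\ge e^{\Omega((\log T)^{1/4})}$ if $p=O(\log T)$.*

The proof is in App. C. It follows that the `dot+sftm` half of Proposition 4.5 of BBZ is false for every sufficiently large $T$ and some $L$. That half was argued by analogy with `bos+sftm`. Without a BOS token, however, sharp attention puts nearly all its mass on the query token whatever the count is. The `bos+sftm` half is unaffected.

### 4.3 Linear mixing: The inventory is necessary

**Proposition 4.5 (Exact feasible region).** *For `lin` and `lin+sftm`, the pair $(d,p)$ is feasible if and only if $d\ge T-1$ and $p\ge T$. The first condition is necessary once $L>(p^2+1)T$, and the second once $L\ge6T^4$.*

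The proof, in App. A.6, B.3 and B.4, allows arbitrary position-dependent mixing weights.

### 4.4 Sequences of a fixed length

When the alphabet is much larger than the sequence, smaller models exist. The next result makes no assumption about the Welch bound.

**Proposition 4.6 (Compressed inventories).** *Let $D_j=6j^2\lceil2\log_2T\rceil$. The task at length $L$ can be solved with*

- *(`lin`, `lin+sftm`): $d=p=D_L$;*
- *(`dot`, `bos`): $d=D_i+D_j$ and $p=D_j$, for any positive integers with $ij\ge L$.*

See App. A.7. Taking $j\le\sqrt L$ and $i=\lceil L/j\rceil$ gives $dp=O(L^2\log^2T)$. Together with Proposition 4.2, the first item shows that the least width of `lin+sftm` is $\Theta(\log T)$ for each fixed $L$.

**Proposition 4.7 (Lower bounds at a fixed length).** *Let $D=\min(d,p)$ for `lin` and `lin+sftm`, and $D=N(d+1,p)$ for `dot` and `bos`. Every solution at length $L$ satisfies the following.*

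1. *If $m=\lfloor(L-1)/(p^2+1)\rfloor\ge2$, then*
$$D+1\ge\frac{T(m-1)^2}{T-1+(m-1)^2}.$$
*If $m\ge T$, then $D+1\ge T$.*
2. *With $n=\min(L,T)-1$, we have $D\ge n/(2\log_2(np+1))$.*

The proof is in App. B.3. For `dot` with $p=1$, the first bound matches the conditional size in Proposition 4.4 of BBZ up to a constant factor. It also shows that $d^*(T,p)$ is asymptotically optimal as soon as $T\to\infty$ and $L/(p^2\sqrt T)\to\infty$. The second bound shows that, for $p$ polynomial in $T$, the requirement $D\ge T-1$ already holds up to a logarithmic factor at $L=T$.

## 5 Related Work

**Counting with Transformers.** The architectures, the scalar readout and the use of the residual connection to select neurons all come from BBZ. Yehudai et al. (2024) count the last token of a sequence in a model with positional embeddings. They give one solution with $d,p\approx T$ and another with logarithmic $d$ and width $O(L)$. Their lower bounds concern particular counting schemes, or assume bounded norms or finite precision. Shaffy et al. (2026) determine the norms needed to count over two symbols without a feed-forward layer. Our lower bounds cover all weights of the stated architectures.

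**Embeddings and Capacity.** Nichani et al. (2024) study trade-offs between attention and feed-forward parameters for factual recall. Our pair embedding is a rescaling of a classical two-distance set, and counting quadratic polynomials is the standard way to bound such sets (Larman et al., 1977). The identity behind Proposition 4.3 is that of the harmonic mean estimator (Newton and Raftery, 1994). The codes in Proposition 4.6 are random versions of those of Kautz and Singleton (1964).

**Restrictions and Low-Rank Matrices.** Fixing inputs to simplify threshold gates is a standard method in circuit complexity (Impagliazzo et al., 1997). Rank bounds for near-identity matrices are surveyed by Alon (2009). App. C adapts three tools developed for the log-rank conjecture: Rothvoß's (2014) proof of Lovett's (2014) rectangle bound, the cleaning step of Gavinsky and Lovett (2014), and the rank halving of Nisan and Wigderson (1995). We need versions for real scores that diverge at unrelated rates, and we prove these in full.

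## 6 Discussion & Conclusion

**Limitations.** The results concern exact representation on all inputs, so they do not conflict with the training experiments of BBZ. They use that paper's single head and identity value matrix. The softmax constructions need more precision as $L$ and $T$ grow. Three gaps remain: the additive $2$ in Proposition 4.1, the embedding size of `dot+sftm`, and the general dependence on $L$ when $L\ll T$.

**Summary.** The mixing mechanism determines how the model must grow with the alphabet. The least feasible value of $\max(d,p)$ is $T$ for linear mixing and $\sqrt{2T}+O(1)$ for dot-product mixing. With softmax attention it is superlogarithmic but $T^{o(1)}$, and adding a BOS token makes it constant.

**Future Directions.** A stronger form of Lemma C.2 would narrow the gap between Propositions 4.3 and 4.4. It would also be useful to know whether training can find the shared activation patterns used here.

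# Appendices

## A Explicit Constructions

### A.1 Overview

Each construction produces a linear combination $\gamma$ of hidden activations whose ranges for the counts $1,\dots,L$ are strictly ordered. As in BBZ, this suffices. After a change of sign we may assume that the ranges increase. Choose $\theta_j$ strictly between the ranges for $j$ and $j+1$, and set $f_c=\sum_{j<c}(\gamma-\theta_j)$. Then $f_{c+1}-f_c$ is positive for $c<k$ and negative for $c\ge k$, so $f_k$ is the unique maximum.

A construction for `dot` also works for `bos`, by giving the BOS token the zero embedding. In this appendix $u_1,u_2,\dots$ denote the standard basis vectors.

### A.2 (`dot`, `bos`; $d=d^*(T,p)$)

*Proof of Proposition 4.1(1).* We may assume $p\le d$, leaving any further neurons unused. Identify the tokens with distinct pairs $t=\{i,j\}$, where $i<j\le d$ and $i\le p$. Let $c=2^{-1/3}$. Set $\sigma_t=c$ if $j\le p$, and $\sigma_t=1$ otherwise. Choose

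$$e_t=\sigma_t(u_i+u_j),\qquad B=I-\tfrac14\mathbf 1\mathbf 1^\top,\qquad z_i(x')=x'_i+1-2c\quad(i\le p).$$

Then $\Phi(t,s)=\sigma_t\sigma_s(|t\cap s|-1)$. Coordinate $i$ of the mixed token for query $t$ is

$$x'_i=\sigma_t\mathbb 1[i\in t]+\sigma_t\sum_{m:\ i\in x_m}\sigma_{x_m}^2\bigl(|t\cap x_m|-1\bigr).$$

If $i\notin t$, every token in the sum differs from $t$. So $x'_i\le0$, and neuron $i$ is inactive because $2c>1$.

If $i\in t$, every token in the sum other than $t$ meets $t$ in exactly one element and contributes zero. So $z_i=\sigma_t+1-2c+\sigma_t^3k>0$.

Let $\gamma$ be the sum of the activations. If $\sigma_t=1$, one neuron is active and $\gamma=2-2c+k$. If $\sigma_t=c$, two are active and $\gamma=2(1-c+k/2)$, which is the same value. ∎

### A.3 (`dot+sftm`; $p=\lceil\log_2(T+1)\rceil$)

*Proof of the upper bound in Proposition 4.2.* Take $e_t=u_t\in\mathbb R^T$, so that the values $w_i(t)$ and the positive kernel $K$ can be chosen freely. Give the tokens distinct nonempty sets $S_t\subseteq[p]$. Put $b_1=0$ and

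$$w_i(t)=\begin{cases}1/|S_t|&i\in S_t,\\-1&i\notin S_t,\end{cases}\qquad \varphi(t,s)=1-\sum_{i\in S_t}w_i(s).$$

Then $\varphi(t,t)=0$. If $S_t\subsetneq S_s$, then $\varphi(t,s)=1-|S_t|/|S_s|\ge1/p$. If $S_t\not\subseteq S_s$, one summand is $-1$ and the positive summands total at most $1$, so $\varphi(t,s)\ge1$.

Let $\eta=1/(2p^2L)$. Set $K(t,t)=1$ and $K(t,s)=\eta/\varphi(t,s)$ for $s\ne t$. Tokens other than the query have total weight less than $1/(2p)$, both before and after normalization. In particular $k\le Z<k+1$.

We have $z_i=w_i(t)+\sum_ja_{\ell j}w_i(x_j)$. This is at least $1/p-1/(2p)>0$ for $i\in S_t$, and at most $0$ for $i\notin S_t$. The activations therefore sum to

$$\gamma=2-\sum_ja_{\ell j}\varphi(t,x_j)=2-\eta\,\frac{L-k}{Z}.$$

At count $k<L$, the last fraction exceeds $(L-k)/(k+1)$. At count $k+1$, it is at most $(L-k-1)/(k+1)$. So the ranges are strictly ordered. ∎

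### A.4 (`dot+sftm`; $d,p=e^{O(\sqrt{\log T})}$)

*Proof of Proposition 4.3.* Let $r=\lceil\sqrt{\ln T}\rceil$ and $q=\lceil T^{1/r}\rceil$. Identify the tokens with distinct words in $\{0,\dots,q-1\}^r$, and define

$$P(t,s)=\prod_{a=1}^r\bigl(1+L(t_a-s_a)^2\bigr).$$

*Attention.* The first $rq$ coordinates of the embedding hold one-hot encodings of the digits. The score $\Phi=-\ln P$ is bilinear in these coordinates, because it is a sum over digits. So we can take $K=1/P$. Since $K(t,t)=1$ and $K(t,s)\le1/(L+1)$ for $s\neq t$, we get $k\le Z<k+1$. The copies of the query receive attention mass $k/Z>1/2$.

*Factorization.* Expand $P(t,s)$ in the $3^r$ monomials $\prod_at_a^{\alpha_a}$, $\alpha\in\{0,1,2\}^r$, with coefficients depending on $s$. Each monomial takes integer values in $[0,q^{2r})$. Writing these values in binary gives

$$P(t,s)=\sum_{i=1}^n\chi_i(t)h_i(s),\qquad \chi_i(t)\in\{0,1\},\qquad n=3^r\lceil2r\log_2q\rceil,$$

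for some real functions $h_i$. Append the $2n$ numbers $\chi_i(t),h_i(t)$ to $e_t$.

*Readout.* Let $\chi_i',h_i'$ be the corresponding coordinates of the mixed token, and let $M=4\max_{i,s}|h_i(s)|$. Then $|h'_i|\le M/2$. Also $\chi'_i\ge3/2$ if $\chi_i(t)=1$, and $\chi'_i\le1/2$ otherwise. Hence

$$\mathrm{ReLU}\bigl(M(\chi'_i-1)+h'_i\bigr)-\mathrm{ReLU}\bigl(M(\chi'_i-1)\bigr)=\chi_i(t)h'_i .$$

Summing over $i$ yields

$$\gamma=P(t,t)+\sum_ja_{\ell j}P(t,x_j)=1+L/Z.$$

Its ranges are strictly ordered because $k\le Z<k+1$. The sizes $p=2n$ and $d=rq+2n$ are both $e^{O(\sqrt{\log T})}$. ∎

### A.5 (`bos+sftm`; $d=3$, $p=1$)

This saves one coordinate in the construction of BBZ. Take $e_t=(\cos\frac{2\pi t}T,\sin\frac{2\pi t}T,1)$, $e_{\rm BOS}=(0,0,2)$ and $B=\kappa I$. The BOS token and the copies of the query have score $2\kappa$. For large $\kappa$, all other scores are at most $2\kappa-\ln L$. The third coordinate of the mixed token is then $2+1/Z'$ for some $Z'\in[k+1,k+2)$, and one neuron reads it.

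### A.6 (`lin`, `lin+sftm`; $d=T-1$, $p=T$)

*Proof of sufficiency in Proposition 4.5.* We drop one coordinate from the inventory of BBZ. Take $a_{\ell j}=1/L$, $e_s=u_s$ for $s<T$, and $e_T=0$. Let $z_s=x'_s-1$ for $s<T$, and $z_T=1-\sum_{s<T}x'_s$. If $s$ occurs $n_s$ times, then $z_s=\mathbb 1[s=t]-1+n_s/L$ for every $s\in[T]$. The activations sum to $k/L$. ∎

### A.7 Constructions for a fixed length

*Proof of Proposition 4.6.* Let $\beta=\lceil2\log_2T\rceil$. For each token, concatenate $j\beta$ independent uniformly random one-hot vectors of length $6j$. This gives $c^{(j)}_t\in\{0,1\}^{D_j}$. Two given tokens agree in at least $\beta$ blocks with probability at most

$$\binom{j\beta}{\beta}(6j)^{-\beta}\le(e/6)^\beta<T^{-2}.$$

By a union bound we can fix the vectors so that $o_j(t,s)=\langle c^{(j)}_t,c^{(j)}_s\rangle/(j\beta)$ lies in $[0,1/j]$ for all $s\ne t$. Also $o_j(t,t)=1$.

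For linear mixing, take $j=L$, $e_t=c_t^{(j)}$ and $a_{\ell m}=1/L$. For `dot`, take $e_t=(c^{(i)}_t,c^{(j)}_t)$ and $\Phi=o_i/L$. In both cases the mixing weights are nonnegative and sum to at most $1$.

Use one neuron $\mathrm{ReLU}(x'_r-1)$ for each coordinate $r$ of $c^{(j)}$. It outputs $c^{(j)}_{t,r}\sum_ma_{\ell m}c^{(j)}_{x_m,r}$. Multiplied by $L/(j\beta)$, the sum of the activations equals $\sum_mo_L(t,x_m)$ for linear mixing and $\sum_mo_i(t,x_m)o_j(t,x_m)$ for `dot`. Both lie in $[k,k+1)$. ∎

## B Lower Bounds for Arbitrary Weights

### B.1 Overview

We examine position $1$ with query $x_1=t$. Let $\alpha_j=a_{1j}$ for linear mixing, and $\alpha_j=1$ otherwise. For an affine function $\lambda$ on $\mathbb R^d$ with linear part $\lambda^\circ$, define

$$g_{t,\lambda}(s)=\begin{cases}\lambda^\circ(e_s)&\text{for }\texttt{lin},\ \texttt{lin+sftm},\\ \Phi(t,s)\,\lambda^\circ(e_s)&\text{for }\texttt{dot},\ \texttt{bos},\\ K(t,s)\,\lambda(e_t+e_s)&\text{for }\texttt{dot+sftm}.\end{cases}$$

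In the first two cases, $\lambda(x'_1)$ equals

$$c_{t,\lambda}+\sum_{j=2}^L\alpha_j\,g_{t,\lambda}(x_j),\tag{1}$$

where $c_{t,\lambda}$ does not depend on $x_2,\dots,x_L$. For `dot+sftm`, $Z\lambda(x'_1)$ equals (1) with $c_{t,\lambda}=g_{t,\lambda}(t)$. In all cases, (1) has the sign of $\lambda(x'_1)$.

### B.2 Freezing the hidden layer

Fix $m\ge2$ and $n\ge p$ with $L\ge1+m+pnm$. Let $J$ consist of $m$ positions among $2,\dots,L$ with the smallest $|\alpha_j|$. Assign to each neuron $n$ *groups* of $m$ further positions, all disjoint. The remaining positions other than position $1$ are *spare*.

A *background* for $t$ fills all positions outside $J$ and has $x_1=t$. It is *frozen* if the set of active neurons at position $1$ is the same for every filling of $J$.

**Lemma B.1.** *For each $t$ there is a random filling of the groups such that, for every fixed filling of the spare positions, the background fails to be frozen with probability at most $p/(n+1)<1$.*

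*Proof.* Draw $U_1,\dots,U_p$ independently and uniformly from $\{0,\dots,n\}$. Consider neuron $i$ and write $g=g_{t,z_i}$. In its first $U_i$ groups, put at each position $j$ a token maximizing $\alpha_jg$. In its other groups, put a token minimizing $\alpha_jg$.

Over all fillings of $J$, the contribution of $J$ to (1) has range

$$R=(\max g-\min g)\sum_{j\in J}|\alpha_j|.$$

So the state of neuron $i$ depends on the filling of $J$ only if the rest of (1) lies in a fixed half-open interval of length $R$. By the choice of $J$, increasing $U_i$ by one raises that rest by at least $R$. Given the other $U_{i'}$, at most one value of $U_i$ is therefore bad. A union bound over the neurons completes the proof. ∎

Now suppose that the weights solve the task. For each $t$, choose any frozen background. Let $k_t$ be its number of copies of $t$, and let $S_t$ be its active set. Note that $1\le k_t\le L-m$. For every filling of $J$, the logit difference $f_{k_t+1}-f_{k_t}$ agrees with the affine function

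$$\lambda_t=(b_2)_{k_t+1}-(b_2)_{k_t}+\sum_{i\in S_t}\bigl((W_2)_{i,k_t+1}-(W_2)_{i,k_t}\bigr)z_i.\tag{2}$$

Let $j_0\in J$ minimize $|\alpha_j|$, and put $h_t=\alpha_{j_0}g_{t,\lambda_t}$.

**Lemma B.2.** *There are $\Delta_t>0$, $\theta_t\in\mathbb R$ and a $T\times T$ matrix $H$ such that $h_t(s)=\Delta_t\bigl(H(t,s)+\theta_t\bigr)$, where*

$$H(t,t)=1,\qquad -\frac1{m-1}<H(t,s)\le0\quad(s\ne t).$$

*Proof.* Let $h^+$ and $h^-$ be the maximum and minimum of $h_t(s)$ over $s\ne t$. We compare two fillings of $J$.

In the first, each $j\in J$ holds a token $s\ne t$ that maximizes $\alpha_jg_{t,\lambda_t}(s)$. The count is $k_t$, so (1) is negative for $\lambda=\lambda_t$.

In the second, $j_0$ holds $t$ and each other $j\in J$ holds a minimizing token $s\neq t$. The count is $k_t+1$, so (1) is positive.

Subtracting, and using $|\alpha_j|\ge|\alpha_{j_0}|$, gives

$$h_t(t)-h^+>(m-1)(h^+-h^-)\ge0.$$

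Take $\Delta_t=h_t(t)-h^+$ and $\theta_t=h^+/\Delta_t$. ∎

### B.3 (`lin`, `lin+sftm`, `dot`, `bos`): Dimension counts

For these models, all $g_{t,z_i}$ lie in one space $V$ of functions on $[T]$ with $\dim V\le D$. To see this, let $U$ be the span of the $d$ coordinate functions $s\mapsto(e_s)_a$, and let $W=\operatorname{span}(w_1,\dots,w_p)\subseteq U$.

For linear mixing, take $V=W$, which has dimension at most $\min(d,p)$.

For `dot` and `bos`, we have $\Phi(t,\cdot)\in U$. Let $V$ be spanned by the products of an element of $W$ with an element of $U$. Extend a basis of $W$ to a basis $v_1,v_2,\dots$ of $U$. Then $V$ is spanned by products $v_iv_j$ with $i\le j\le d$ and $i\le p$. There are at most $N(d+1,p)$ of these.

By (2), each $h_t$ also lies in $V$.

*Proof of Proposition 4.7(1).* Apply App. B.2 with $n=p$. The rows of $H$ lie in $V+\mathbb R\mathbf 1$, so $\operatorname{rank}H\le D+1$. The trace of a matrix is at most the sum of its singular values. By Cauchy–Schwarz,

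$$T^2=(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2\le(D+1)\Bigl(T+\frac{T(T-1)}{(m-1)^2}\Bigr).$$

This is the first claim. If $m\ge T$, then $H$ is strictly diagonally dominant and has rank $T$. ∎

*Proof of Proposition 4.1(2) and of $d\ge T-1$ in Proposition 4.5.* If $L>(p^2+1)T$, then $m\ge T$ and so $D\ge T-1$. For linear mixing this gives $d\ge T-1$. For `dot` and `bos` it gives $N(d+2,p)\ge N(d+1,p)+1\ge T$, that is, $d+2\ge d^*(T,p)$. ∎

*Proof of Proposition 4.7(2).* Let $v_1,\dots,v_D$ span $V$, and put $\xi=\bigl(\sum_{j\ge2}\alpha_jv_a(x_j)\bigr)_{a\le D}$. By (1), for each query every pre-activation is an affine function of $\xi\in\mathbb R^D$.

For $Q\subseteq[n]$, put token $j$ at position $j+1$ for each $j\in Q$, and token $T$ at all other positions after the first. A query $t\in[n]$ then has count $1+\mathbb 1[t\in Q]$. So the signs of $f_2-f_1$ for the $n$ queries determine $Q$.

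We use the standard fact that $M$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}\binom Mi\le(M+1)^D$ patterns of positivity. The $np$ pre-activations have at most $(np+1)^D$ patterns. Within each of them, the $n$ logit differences are affine and have at most $(n+1)^D$ patterns. Hence $2^n\le(np+1)^{2D}$. ∎

### B.4 (`lin`, `lin+sftm`): The last neuron

*Proof of $p\ge T$ in Proposition 4.5.* Suppose that $p\le T-1$ and $L\ge6T^4$. Use App. B.2 with $m=T$ and $n=2pT$. The groups occupy $n_0=2p^2T^2$ positions, and at least $2n_0$ positions are spare.

We first arrange that all $k_t$ are equal. For query $t$, fill the groups as in Lemma B.1. Independently, draw $v$ uniformly from $\{0,\dots,2n_0\}$. Put $t$ in $v$ spare positions and another token in the rest. The groups contain between $0$ and $n_0$ copies of $t$, so each background count in $\{n_0+1,\dots,2n_0+1\}$ has probability exactly $1/(2n_0+1)$.

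The background fails to be frozen with probability less than $1/(2T)$. Thus fewer than $(2n_0+1)/(2T)$ of these $n_0+1$ counts lack a frozen background for $t$. Summing over $t$, some count $k$ has a frozen background for every $t$.

With these backgrounds, (2) gives

$$h_t=\sum_{i\in S_t}c_iw_i,$$

where the coefficients $c_i$ do not depend on $t$. Since $H$ is nonsingular, the $w_i$ span $\mathbb R^T/\mathbb R\mathbf 1$. As $p\le T-1$, they form a basis of this quotient.

The matrix $I-H$ is nonnegative with row sums below $1$. So $H^{-1}=\sum_{a\ge0}(I-H)^a$, and the vector $\mu=\mathbf 1^\top H^{-1}$ is strictly positive. Since $\mu H=\mathbf 1^\top$, the function $\sum_t(\mu_t/\Delta_t)h_t$ is constant. Independence of the $w_i$ modulo constants gives

$$c_i\sum_{t:\ i\in S_t}\mu_t/\Delta_t=0\qquad\text{for every }i.$$

Therefore $c_i=0$ whenever $i$ belongs to some $S_t$. All $h_t$ then vanish, contradicting Lemma B.2. ∎

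### B.5 (`dot+sftm`, `lin+sftm`): One pattern per token

*Proof of the lower bound in Proposition 4.2.* The hidden activation vectors classified as $L$ form a convex set $\mathcal C$. The constant input $(t,\dots,t)$ has mixed token $2e_t$, so $\mathrm{ReLU}(z(2e_t))\in\mathcal C$. Let $S_t$ be the active set at $2e_t$.

For $s\ne t$, the first mixed token of $(t,s,\dots,s)$ lies on the segment $[2e_t,2e_s]$ and has label $1\neq L$. So $\mathrm{ReLU}\circ z$ cannot map this segment into the segment between the images of its endpoints.

It would do so if $S_t=S_s$, since it is then affine on the segment. It would also do so if $S_s=\varnothing$ and $|S_t|=1$, since only one coordinate is then nonzero and that coordinate is monotone. Thus the sets $S_t\subseteq[p]$ are distinct and cannot include both the empty set and a singleton. Hence $T\le2^p-1$. ∎

## C Lower Bound on the Embedding Size for `dot+sftm`

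### C.1 Overview

Fix a feasible pair $(d,p)$ and put $\rho=\min(d,p)+1$. We take solutions at increasing lengths, indexed by $m\to\infty$, while $T,d,p$ stay fixed. We pass to subsequences finitely many times, and "bounded" means bounded in $m$. The symbol $\circ$ between matrices denotes the entrywise product.

### C.2 Reduction to matrices

**Lemma C.1.** *There are $T\times T$ matrices $\Phi_m$ of rank at most $d$, and $\varphi_m,\psi_m$ of rank at most $\rho$, such that the entrywise exponentials $K_m=\exp(\Phi_m)$ satisfy*

$$K_m\circ\varphi_m\to\mathbf 1\mathbf 1^\top,\qquad K_m\circ\psi_m\to I.$$

*Proof.* Take a solution for $L=3(1+m+p^2m)$, with score matrix $\Phi_m$. Use App. B.2 with $n=p$. For $\lambda=\lambda_t$, expression (1) equals

$$\Delta_t\Bigl(\sum_{j=1}^LH(t,x_j)+L\theta_t\Bigr).$$

It is negative when $J$ contains no $t$, which gives $L\theta_t<-k_t+L/(m-1)$. It is positive when $J$ contains exactly one $t$, which gives $L\theta_t>-k_t-1$. So $\Lambda(t,s)=\lambda_t(e_t+e_s)/\Delta_t$ satisfies

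$$K_m(t,s)\Lambda(t,s)=\mathbb 1[t=s]-k_t/L+O(1/m).$$

Each row of $\Lambda$ lies in $\operatorname{span}(\mathbf 1,w_1,\dots,w_p)$, a space of dimension at most $\rho$.

Do this twice with the same weights. Filling the spare positions with a token other than $t$ gives $\Lambda$ with $k_t\le L/3$. Filling them with $t$ gives $\Lambda'$ with $k'_t\ge2L/3$. The required matrices are

$$\varphi_m(t,s)=\frac{L}{k_t'-k_t}\bigl(\Lambda(t,s)-\Lambda'(t,s)\bigr),\qquad\psi_m(t,s)=\Lambda(t,s)+\frac{k_t}L\varphi_m(t,s).\qquad∎$$

### C.3 Large flat rectangles

Call $X\times Y\subseteq[T]^2$ *flat* if there are numbers $a_m(t),b_m(s)$ such that $\Phi_m(t,s)-a_m(t)-b_m(s)$ is bounded on $X\times Y$.

**Lemma C.2.** *After passing to a subsequence, every nonempty rectangle $X\times Y$ contains a flat rectangle with sides of size at least $\delta|X|$ and $\delta|Y|$, where $\delta=\exp(-O(\sqrt\rho\log2d))$ and the implied constant is absolute.*

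*Proof.* All means below are uniform over $X$, $Y$ or $X\times Y$.

*Step 1: scaling.* For large $m$, $\varphi_m$ is entrywise positive. Sinkhorn's theorem (1967) says that the rows and columns of a positive rectangular matrix can be multiplied by positive numbers so that every row and column has mean $1$. Apply it to $\varphi_m$ on $X\times Y$ to obtain $E_m$. The entries of $E_m$ are at most $|Y|$. Along a subsequence, $E_m\to E\ge0$, where $E$ has rank at most $\rho$ and all row and column means equal to $1$.

Let $M_m$ be $\Phi_m$ minus the logarithms of the row and column multipliers. It has rank at most $R=d+2$, and $M_m+\ln E_m\to0$ entrywise. So $M_m$ is bounded wherever $E>0$.

*Step 2: truncation.* By Jensen's inequality, $E$ is the kernel of a contraction between the $L^2$ spaces of the uniform measures. Its singular value decomposition gives $E(t,s)=\langle u_t,v_s\rangle$, where $\operatorname{mean}|u_t|^2=\operatorname{mean}|v_s|^2$ is the sum of the singular values and hence at most $\rho$.

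Set to zero all rows with $|u_t|^2>4\rho$ and all columns with $|v_s|^2>4\rho$. This affects at most a quarter of the rows and a quarter of the columns. The resulting matrix $G$ has entries in $[0,4\rho]$, rank at most $\rho$, row and column means at most $1$, and overall mean at least $1/2$.

*Step 3: many correlated pairs.* Let $F=(\operatorname{mean}G(t,s)^2)^{1/2}\ge1/2$. Factor $G(t,s)=\langle u_t,v_s\rangle$ anew by its singular value decomposition. Now

$$\operatorname{mean}|u_t|^2=\operatorname{mean}|v_s|^2\le\sqrt\rho\,F.$$

Call $(t,s)$ *aligned* if $G(t,s)>|u_t||v_s|/(4\sqrt\rho)$. The other pairs contribute to $F^2$ at most

$$\frac1{4\sqrt\rho}\operatorname{mean}\Bigl(G(t,s)\,\frac{|u_t|^2+|v_s|^2}2\Bigr)\le\frac F4\le\frac{F^2}2 .$$

Since $G\le4\rho$, at least a fraction $1/(128\rho^2)$ of all pairs are aligned.

*Step 4: rounding.* Draw $\kappa$ independent standard Gaussian vectors. Let $X'$ consist of those $t$ for which $u_t$ has positive inner product with all of them. Define $Y'$ in the same way from the $v_s$.

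Two nonzero vectors with cosine $c$ both pass one such test with probability $\frac14+\frac{\arcsin c}{2\pi}$. So a pair with $G=0$ lies in $X'\times Y'$ with probability at most $4^{-\kappa}$. An aligned pair does so with probability at least $4^{-\kappa}\bigl(1+\frac1{2\pi\sqrt\rho}\bigr)^\kappa$.

Choose $\kappa=O(\sqrt\rho\log2d)$ with $\bigl(1+\frac1{2\pi\sqrt\rho}\bigr)^\kappa\ge128\rho^2(4R+1)$. If $N_0$ counts the zeros of $G$ in $X'\times Y'$, then

$$\mathbb E\bigl[\,|X'||Y'|-4RN_0\,\bigr]\ge4^{-\kappa}|X||Y|.$$

Fix an outcome that reaches this bound. Then $|X'|\ge4^{-\kappa}|X|$ and $|Y'|\ge4^{-\kappa}|Y|$, and at most a fraction $1/(4R)$ of the entries of $G$ on $X'\times Y'$ are zero.

*Step 5: cleaning.* Keep the rows of $X'$ in which at most a fraction $1/(2R)$ of the entries over $Y'$ are zero. At least half of the rows remain.

Among the corresponding rows of $M_m$, choose a basis of their span with maximum volume. It has at most $R$ rows. By Cramer's rule, every kept row is a combination of these with coefficients in $[-1,1]$. Pass to a subsequence on which the indices of the basis rows are fixed.

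Delete each column of $Y'$ in which $G$ vanishes on some basis row. At least half of the columns remain. On them the basis rows of $M_m$ are bounded by Step 1, and hence so are all kept rows. This proves the lemma with $\delta=4^{-\kappa}/2$. ∎

### C.4 Halving the rank

*Proof of Proposition 4.4.* For nonempty $X\subseteq[T]$, let $C_X$ be the linear map that restricts a vector to $X$ and subtracts its mean over $X$. Pass to a subsequence on which, for every $X$, each singular value of $C_X\Phi_mC_X^\top$ converges in $[0,\infty]$. Let $r(X)$ be the number that tend to infinity. Then $r([T])\le d$, and $r(X)=0$ implies that $X\times X$ is flat.

Apply Lemma C.2 to $X\times X$, and then to the transpose of the rectangle obtained. This gives sets $X_1,X_2\subseteq X$ of size at least $\delta^2|X|$ such that both $X_1\times X_2$ and $X_2\times X_1$ are flat. The two sets may overlap. Consider

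$$\begin{pmatrix}C_{X_1}\Phi_mC_{X_1}^\top&C_{X_1}\Phi_mC_{X_2}^\top\\ C_{X_2}\Phi_mC_{X_1}^\top&C_{X_2}\Phi_mC_{X_2}^\top\end{pmatrix}.$$

Both $C_{X_1}$ and $C_{X_2}$ factor through $C_X$. So this matrix equals $P(C_X\Phi_mC_X^\top)P^\top$ for a fixed matrix $P$, and it has at most $r(X)$ diverging singular values.

Its off-diagonal blocks are bounded by flatness. A bounded perturbation moves each singular value by a bounded amount, so the matrix has exactly $r(X_1)+r(X_2)$ diverging singular values. Hence one of the two sets satisfies $r(X_i)\le r(X)/2$.

Start from $[T]$ and repeat at most $1+\log_2d$ times. We reach a set $X$ with $r(X)=0$ and

$$|X|\ge T\,\delta^{2(1+\log_2d)}.$$

On $X\times X$, write $\Phi_m(t,s)=a_m(t)+b_m(s)+O(1)$. By Lemma C.1, the matrix $e^{a_m(t)}\psi_m(t,s)e^{b_m(s)}$ has diagonal entries bounded away from zero and off-diagonal entries tending to zero. It is nonsingular for large $m$, so $|X|\le\operatorname{rank}\psi_m\le\rho$. Therefore

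$$\log T\le\log\rho+2(1+\log_2d)\log(1/\delta)=O\bigl(\sqrt{\min(d,p)}\,\log^2(2d)\bigr).$$

If $d\le\log^2T$, then $\log(2d)=O(\log\log T)$, which gives the first consequence. Substituting $p=O(\log T)$ gives the second. ∎
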